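# A short proof of asymptotic unbiasedness for the generalized AIC with a localized estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee and Choi (2026) state that their generalized Akaike information criterion is asymptotically unbiased under Cramér-type regularity conditions. We show that exchanging the observed and future data reduces the proof to one Taylor expansion, with no central limit theorem and no evaluation of the estimator's bias or variance. For a correctly specified likelihood of fixed dimension with independent observations, we also justify taking expectations without further moment assumptions. The estimator must maximize the likelihood, up to an error vanishing in mean, over a compact convex neighborhood on which the conditions hold. Some such localization is necessary: we give a regular model in which the statement fails for the unrestricted maximum likelihood estimator.

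*Key words and phrases:* AIC; CAIC; Degrees of freedom; H-likelihood; Symmetrization; Uniform integrability

## 1. Introduction

The Akaike information criterion (AIC; Akaike, 1973) corrects a maximized log-likelihood for being evaluated on the data used to fit it. Vaida and Blanchard (2005) and Donohue et al. (2011) found the corresponding correction for conditional likelihoods, giving the conditional AIC (CAIC). Lee and Choi (2026) combined these and other criteria into a generalized AIC (GAIC), whose target is a generalized Akaike information (GAI). Their Theorem 1 asserts that, for a true model satisfying six regularity conditions,
$$
\mathrm E[\mathrm{GAIC}]=\mathrm{GAI}+o(1). \tag{1.1}
$$

The standard derivation of such results splits the bias into three terms at the true parameter; see Cavanaugh (1997) and Konishi and Kitagawa (2008). It expands both the observed and the expected log-likelihood, and evaluates the two quadratic forms by asymptotic normality. We have not seen the supplement of Lee and Choi, but their Section 3.3 reports that their proof also relies on asymptotic normality. Passing from $o_p(1)$ to $o(1)$ then requires uniform integrability; see, for example, Yonekura et al. (2018). This step is often omitted, and the usual tools for it ask more than Cramér's conditions. Golubev and Spokoiny (2009), for instance, assume exponential moments of likelihood increments.

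In this paper, we compare the estimator with an independent copy of itself. The degrees of freedom then appear exactly, and a single expansion shows that the remainder is $o_p(1)$. These few lines, in Section 3.1, replace the standard derivation of (1.1). A separate elementary lemma gives root-$n$ consistency and uniform integrability together. It applies to a correctly specified likelihood of fixed dimension with independent observations, on any compact convex neighborhood where the regularity conditions hold. The result is (1.1) for estimators that asymptotically maximize the likelihood on that neighborhood. Section 4.2 shows that (1.1) is false if the estimator is left entirely unrestricted.

The closest earlier work we know is by Cavanaugh and Shumway (1997) and Shibata (1997). They estimate the bias from the drop in the observed log-likelihood between the estimator and a bootstrap replicate. We use an independent replicate, for which the relation to the bias is exact. Exchanging two samples is the symmetrization device of Vapnik and Chervonenkis (1971). We have not seen (1.1) proved this way, although so simple an identity may be folklore. In our lemma, the use of Hellinger affinities follows Ibragimov and Has'minskii (1981). The form of the upper bound, and the comparison of a supremum with an integral, are close to Golubev and Spokoiny (2009). Our bound needs only a first moment of the random Hessian, which enters through its logarithm.

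## 2. Likelihoods and their regularity conditions

### 2.1 Preliminaries and notation

A random effects model has fixed parameters $\boldsymbol\theta$ and random parameters $\mathbf v$ with density $f(\mathbf v|\boldsymbol\lambda)$. Write $\ell_m$, $\ell_R$ and $\ell_c$ for its marginal, restricted and conditional log-likelihoods, and $L=e^{\ell}$. For the maximum h-likelihood estimator (MHLE) of Lee and Lee (2025), $\hat{\boldsymbol\theta}$ maximizes $\ell_m$, and $\hat{\mathbf v}$ maximizes the joint density $f(\mathbf y,\mathbf v|\hat{\boldsymbol\theta})$. The linear mixed model (LMM) is
$$
\mathbf y=\mathbf X\boldsymbol\beta+\mathbf Z\mathbf v+\mathbf e,\qquad \mathbf v\sim N(0,\boldsymbol\Lambda),\quad \mathbf e\sim N(0,\phi\mathbf I).
$$
Here $\mathbf X$ has full column rank $p$, $\mathbf Z$ has $q$ columns, and $\boldsymbol\Sigma=\mathbf Z\boldsymbol\Lambda\mathbf Z^\top+\phi\mathbf I$.

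Let $\boldsymbol\psi\in\mathbb R^k$ be the component of interest, with true or realized value $\boldsymbol\psi_0$ and estimator $\hat{\boldsymbol\psi}=\hat{\boldsymbol\psi}(\mathbf y)$. The dimension $k$ is fixed, as in the cluster-focus asymptotics of Lee and Choi. Let $\ell_*(\boldsymbol\psi;\mathbf y)$ be the log-likelihood used in the criterion, with $\ell_*(\boldsymbol\psi_0;\mathbf y)$ integrable. Let $\mathbf y^*$ be an independent copy of $\mathbf y$. When $\boldsymbol\psi$ contains random parameters, all expectations and independence statements are conditional on the true random effects, so one argument covers both cases. Primes denote derivatives. Define
$$
\mathbf J=-n^{-1}\mathrm E\,\ell_*''(\boldsymbol\psi_0;\mathbf y),\qquad \hat{\mathbf t}=\sqrt n(\hat{\boldsymbol\psi}-\boldsymbol\psi_0),\qquad \mathrm{df}=\mathrm{tr}\{\mathbf J\,\mathrm{var}(\hat{\mathbf t})\},
$$
$$
\mathrm{GAIC}=-2\ell_*(\hat{\boldsymbol\psi};\mathbf y)+2\,\mathrm{df},\qquad \mathrm{GAI}=-2\,\mathrm E\,\ell_*(\hat{\boldsymbol\psi};\mathbf y^*).
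$$
These are the definitions in Section 3.1 of Lee and Choi. We work with the local log-likelihood ratio
$$
w(\mathbf t)=\ell_*(\boldsymbol\psi_0+\mathbf t/\sqrt n;\mathbf y)-\ell_*(\boldsymbol\psi_0;\mathbf y).
$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ do not depend on $n$ or $\mathbf y$ and may change between uses. Sequences are considered for large $n$, and maximizers are chosen measurably. Proofs not given in the text are in the Supplementary Materials below.

### 2.2 Regularity conditions

Suppose that $\ell_*=\sum_{i=1}^n l_i$, where $l_i(\boldsymbol\psi)=\log f_i(y_i|\boldsymbol\psi)$ and the $y_i$ are independent. An observation is a cluster for $\ell_m$, and a response given the random effects for $\ell_c$. The model is true if each $y_i$ has density $f_i(\cdot|\boldsymbol\psi_0)$. Besides identifiability, the conditions of Lee and Choi are as follows.

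- (R1) $\boldsymbol\psi_0$ lies in the interior of the parameter set.
- (R2) The densities $f_i(\cdot|\boldsymbol\psi)$ have the same support for all $\boldsymbol\psi$.
- (R3) Each $l_i$ is of class $C^3$ near $\boldsymbol\psi_0$.
- (R4) The identity $\int f_i=1$ can be differentiated twice under the integral.
- (R5) Near $\boldsymbol\psi_0$, $l_i'''$ has an integrable envelope.
- (R6) The information per observation is finite and nonsingular.

Lee and Choi phrase these for the h-likelihood. We apply them to $\ell_*$, whose Hessian defines df.

Fix any compact convex neighborhood $K$ of $\boldsymbol\psi_0$ on which (R3) and (R5) hold. It need not be small. Put $K_n=\sqrt n(K-\boldsymbol\psi_0)$ and
$$
\mathbf s_i=l_i'(\boldsymbol\psi_0),\qquad m_i=\|l_i''(\boldsymbol\psi_0)\|+\sup_K\|l_i'''\|,\qquad h_i^2(\boldsymbol\psi)=\int\{f_i^{1/2}(\cdot|\boldsymbol\psi)-f_i^{1/2}(\cdot|\boldsymbol\psi_0)\}^2 .
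$$
For observations that are not identically distributed, we read the conditions uniformly:

- the variables $\|\mathbf s_i\|^2+m_i$ are uniformly integrable;
- $n^{-1}\sum\mathrm E(\mathbf s_i\mathbf s_i^\top)\ge c_0\mathbf I$ for some $c_0>0$;
- $n^{-1}\sum h_i^2$ is bounded away from zero on $K$ outside each fixed neighborhood of $\boldsymbol\psi_0$.

In the identically distributed case these add nothing. The first two follow from (R4)–(R6). The third follows from compactness, because $h_1^2$ is positive off $\boldsymbol\psi_0$ and lower semicontinuous by Fatou's lemma.

The proof of the theorem uses only two consequences of these conditions.

**Lemma 1.** *In the setting of this subsection, suppose that the model is true and identifiable and satisfies (R1)–(R6). Then the following hold.*

*(A) $\|\mathbf J\|=O(1)$ and, whenever $\delta_n\to0$,*
$$
\sup_{\|\boldsymbol\psi-\boldsymbol\psi_0\|\le\delta_n}\|n^{-1}\ell_*''(\boldsymbol\psi;\mathbf y)+\mathbf J\|=o_p(1).
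$$

*(B) There are $c>0$ and a uniformly integrable sequence $M=M_n(\mathbf y)\ge0$ such that*
$$
-M(1+\|\mathbf t\|^2)\le w(\mathbf t)\le M-c\|\mathbf t\|^2\qquad\text{for all }\mathbf t\in K_n .
$$

## 3. Asymptotic unbiasedness of GAIC

### 3.1 Exchanging the observed and future data

Let $\hat{\mathbf t}^*=\sqrt n\{\hat{\boldsymbol\psi}(\mathbf y^*)-\boldsymbol\psi_0\}$ and $\mathbf d=\hat{\mathbf t}^*-\hat{\mathbf t}$. Since $\mathbf y$ and $\mathbf y^*$ are independent with the same distribution,
$$
\mathrm{GAI}=-2\,\mathrm E\,\ell_*\{\hat{\boldsymbol\psi}(\mathbf y^*);\mathbf y\},\qquad 2\,\mathrm{df}=\mathrm E(\mathbf d^\top\mathbf J\mathbf d).
$$
Therefore
$$
\mathrm{GAI}-\mathrm E[\mathrm{GAIC}]=\mathrm E(R),\qquad R=2\{w(\hat{\mathbf t})-w(\hat{\mathbf t}^*)\}-\mathbf d^\top\mathbf J\mathbf d. \tag{3.1}
$$
Expanding $w$ about $\hat{\mathbf t}$ gives, for some $\bar{\mathbf t}$ between $\hat{\mathbf t}$ and $\hat{\mathbf t}^*$,
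$$
R=-2\,w'(\hat{\mathbf t})^\top\mathbf d-\mathbf d^\top\{w''(\bar{\mathbf t})+\mathbf J\}\mathbf d. \tag{3.2}
$$
If $\hat{\mathbf t}=O_p(1)$, then $\mathbf d$ and $\bar{\mathbf t}$ are $O_p(1)$, and (A) makes the matrix in braces $o_p(1)$. This proves the following proposition, in which $\ell_*$ need not be a log-density and the model need not be true.

**Proposition 1.** *Identity (3.1) holds whenever $\ell_*(\hat{\boldsymbol\psi};\mathbf y)$, $\ell_*(\hat{\boldsymbol\psi};\mathbf y^*)$ and $\|\hat{\mathbf t}\|^2$ are integrable. If (A) holds, $\hat{\mathbf t}=O_p(1)$ and $w'(\hat{\mathbf t})=o_p(1)$, then $R=o_p(1)$.*

### 3.2 Taking expectations

The regularity conditions do not control the likelihood far from $\boldsymbol\psi_0$, whereas (1.1) averages over every value of the estimator. We therefore call $\hat{\boldsymbol\psi}$ *localized* if
$$
\hat{\boldsymbol\psi}\in K\quad\text{and}\quad \mathrm E(\eta)\to0,\qquad\text{where }\ \eta=\max_{\boldsymbol\psi\in K}\ell_*(\boldsymbol\psi;\mathbf y)-\ell_*(\hat{\boldsymbol\psi};\mathbf y). \tag{3.3}
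$$
A maximizer of $\ell_*$ over $K$ has $\eta=0$. Allowing $\eta>0$ accommodates the shrinkage of random effects in the MHLE.

**Theorem 1.** *Suppose that the assumptions of Lemma 1 hold or, more generally, that $\ell_*$ is of class $C^2$ on $K$ and satisfies (A) and (B). Then, for every localized estimator,*
$$
\mathrm E[\mathrm{GAIC}]=\mathrm{GAI}+o(1).
$$
*Expectations are marginal when $\boldsymbol\psi$ consists of fixed parameters, and conditional on the true random effects otherwise.*

The proof, in Section S1, reads off from (B) that each term of $R$ is uniformly integrable, and then applies Proposition 1.

### 3.3 Maximum h-likelihood estimators

A *version* of an estimator is one that agrees with it with probability tending to one. In particular, the two have the same limiting distribution.

**Proposition 2.**

*(i) Assume (B). Suppose that $\hat{\boldsymbol\psi}$ maximizes $\ell_*+r$ over $K$, where $r(\cdot;\mathbf y)$ has a Lipschitz constant free of $n$ and $\mathbf y$. Then $\hat{\boldsymbol\psi}$ is localized.*

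*(ii) Under the assumptions of Lemma 1, every consistent estimator with $\ell_*'(\hat{\boldsymbol\psi};\mathbf y)=o_p(\sqrt n)$ has a localized version.*

*(iii) Let $\ell_*=\ell_c$ satisfy the assumptions of Lemma 1, with $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\lambda)$ and $\boldsymbol\psi=(\boldsymbol\alpha,\mathbf v)$. Suppose that $\ell_c$ is concave in $\mathbf v\in\mathbb R^q$, that $\boldsymbol\lambda$ ranges over a compact set, and that $f(\mathbf v|\boldsymbol\lambda)$ is positive, bounded and jointly continuous. If the MHLE $\hat{\boldsymbol\psi}$ is consistent, it has a localized version.*

Part (ii) contains the situation considered by Lee and Choi, who treat the MHLE as a consistent root of the score equation; see their Sections 3.1, 4.2 and 5.1. Parts (i) and (iii) work from the definition of the MHLE instead.

For the conditional likelihood, coefficients confounded with $\mathbf v$, such as an intercept, can be absorbed into the mean of $\mathbf v$ and counted in $\boldsymbol\lambda$. This linear change affects neither GAI nor df.

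In summary, Theorem 1 applies to the MHLE as follows.

1. For $\ell_*=\ell_m$ and $\boldsymbol\psi=\boldsymbol\theta$, the MHLE over $K$ is localized, with $r=0$.
2. For $\ell_*=\ell_c$ in the LMM, the MHLE over $K$ maximizes $\ell_c+r$, where
$$
r=\log f(\mathbf v|\hat{\boldsymbol\lambda})-\tfrac12\log|\hat{\boldsymbol\Lambda}^{-1}+\mathbf Z^\top\mathbf Z/\phi|.
$$
The derivative of the last term in $\phi$ is at most $q/(2\phi)$ in absolute value. Thus part (i) applies when $\boldsymbol\lambda$ ranges over a compact set on which $\boldsymbol\Lambda$ is positive definite.
3. The concavity in part (iii) holds for normal and log-normal models, and for Poisson and gamma models with log link. The random effects may be normal or heavy-tailed.

### 3.4 Restricted and integrated likelihoods

These likelihoods are not sums of independent terms, so we use the general form of Theorem 1.

**Proposition 3.**

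*(i) In a true LMM with $p$ fixed, let $\boldsymbol\psi=(\phi,\boldsymbol\lambda)$. Suppose that $\boldsymbol\Sigma$, $\boldsymbol\Sigma^{-1}$ and the first three derivatives of $\boldsymbol\Sigma$ have norms bounded uniformly on $K$ and in $n$. Suppose also that, for some $c_1>0$,*
$$
\|\boldsymbol\Sigma(\boldsymbol\psi)-\boldsymbol\Sigma(\boldsymbol\psi_0)\|_F^2\ge c_1n\|\boldsymbol\psi-\boldsymbol\psi_0\|^2\quad\text{on }K.
$$
*Then $\ell_R$ satisfies (A) and (B).*

*(ii) If a log-likelihood $\ell(\boldsymbol\psi,\boldsymbol\varsigma;\mathbf y)$ satisfies (B) on a product neighborhood $K\times K'$, then $\log\int_{K'}e^{\ell}\,d\boldsymbol\varsigma$ satisfies (B) on $K$.*

In case (i), Theorem 1 covers the restricted maximum likelihood estimator over $K$. It also covers the MHLE over $K$, for which $r=\frac12\log|\mathbf X^\top\boldsymbol\Sigma^{-1}\mathbf X|$ and $|\partial_jr|\le\frac p2\|\boldsymbol\Sigma^{-1}\|\|\partial_j\boldsymbol\Sigma\|$. In case (ii), condition (A) remains to be checked for the integrated likelihood.

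## 4. Examples

### 4.1 Exact unbiasedness in the linear mixed model

The exchange also gives the exact result of Vaida and Blanchard (2005) for known $\phi$ and $\boldsymbol\Lambda$. Let $\boldsymbol\psi=(\boldsymbol\beta,\mathbf v)$, $\mathbf H=[\mathbf X\ \mathbf Z]^\top[\mathbf X\ \mathbf Z]/\phi$ and $\mathbf P=\mathrm{diag}(\mathbf 0,\boldsymbol\Lambda^{-1})$. The unrestricted MHLE maximizes the quadratic $\ell_c-\boldsymbol\psi^\top\mathbf P\boldsymbol\psi/2$, whose Hessian is $-(\mathbf H+\mathbf P)$. Its conditional variance is $(\mathbf H+\mathbf P)^{-1}\mathbf H(\mathbf H+\mathbf P)^{-1}$.

The penalty has the same mean at $\hat{\boldsymbol\psi}(\mathbf y)$ and $\hat{\boldsymbol\psi}(\mathbf y^*)$, so it cancels in the exchange. Hence
$$
\mathrm{GAI}+2\,\mathrm E\,\ell_c(\hat{\boldsymbol\psi};\mathbf y)=2\,\mathrm{tr}\{(\mathbf H+\mathbf P)\,\mathrm{var}(\hat{\boldsymbol\psi})\}=2\,\mathrm{tr}\{\mathbf H(\mathbf H+\mathbf P)^{-1}\},
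$$
which is their correction $2\rho$.

### 4.2 Failure without localization

It is familiar that the expected Kullback–Leibler loss can be infinite when an estimate lies on the boundary, as for binomial data. The same can happen when the estimate is always interior.

**Proposition 4.** *There is a true, identifiable, one-parameter model for independent and identically distributed data that satisfies (R1)–(R6) and has the following properties. For every $n$, the maximum likelihood estimator always exists and is unique and interior, $\mathrm{df}=1$ and $\mathrm{GAIC}\le2$, but $\mathrm{GAI}=\infty$.*

This model has no random effects, so its h-likelihood is its likelihood. Thus (1.1) cannot be proved from (R1)–(R6) for the unrestricted MHLE. By Theorem 1, it holds in the same model once the estimator is confined to any compact interval around the true value.

## 5. Concluding Remarks

The penalty in GAIC is defined through a variance, and a variance is half the mean squared difference of two independent copies. This is why exchanging the samples produces the penalty without any distribution theory for the estimator.

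Our results concern df as defined in Section 2.1. As in the original theorem, evaluating or estimating df is a separate matter. We have not treated a component $\boldsymbol\psi$ whose dimension grows with $n$, except in Section 4.1. Proposition 1 allows misspecification, but our proof of (B) uses the true model.

## Supplementary Materials

### S1. Proof of Theorem 1

Since $w(\mathbf 0)=0$, (3.3) gives $w(\hat{\mathbf t})\ge-\eta$. Together with (B), this yields
$$
c\|\hat{\mathbf t}\|^2\le M+\eta,\qquad |w(\hat{\mathbf t})|\le M+\eta,\qquad |w(\hat{\mathbf t}^*)|\le M(1+\|\hat{\mathbf t}^*\|^2). \tag{S.1}
$$
The sequence $M+\eta$ is uniformly integrable, and hence so are $\|\hat{\mathbf t}\|^2$, $\|\hat{\mathbf t}^*\|^2$ and $\mathbf d^\top\mathbf J\mathbf d$. The last bound in (S.1) is a product of two independent uniformly integrable variables, so it is uniformly integrable too. Thus (3.1) holds, $R$ is uniformly integrable, and $\hat{\mathbf t}=O_p(1)$.

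With probability tending to one, the unit ball about $\hat{\mathbf t}$ lies in $K_n$, and (A) gives $\|w''\|\le C$ on it. A step of length $\delta\le1$ in the direction of the gradient then shows that
$$
\eta\ge\delta\|w'(\hat{\mathbf t})\|-C\delta^2/2 .
$$
Since $\eta=o_p(1)$ and $\delta$ is arbitrary, $w'(\hat{\mathbf t})=o_p(1)$. Proposition 1 gives $R=o_p(1)$, and so $\mathrm E(R)\to0$. ∎

### S2. Proof of Lemma 1

*Derivatives.* The average $\bar m=n^{-1}\sum m_i$ is uniformly integrable, and $\|\mathbf J\|\le\mathrm E(\bar m)$. The weak law of large numbers for independent uniformly integrable variables gives $w''(\mathbf 0)+\mathbf J=o_p(1)$. Also $n^{-1}\ell_*''$ is Lipschitz on $K$ with constant $\bar m$. This proves (A).

By (R4) the $\mathbf s_i$ have mean zero, so $\mathrm E\|w'(\mathbf 0)\|^2=O(1)$. Moreover, $\|w''\|\le C\bar m$ on $K_n$. Hence
$$
N=1+\|w'(\mathbf 0)\|+\sup_{K_n}\|w''\|\quad\text{is uniformly integrable.} \tag{S.2}
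$$

*Affinities.* Write $\boldsymbol\delta=\boldsymbol\psi-\boldsymbol\psi_0$. By (R2),
$$
h_i^2(\boldsymbol\psi)=\mathrm E\big[\big(e^{\{l_i(\boldsymbol\psi)-l_i(\boldsymbol\psi_0)\}/2}-1\big)^2\big].
$$
Choose $b$ so that the events $G_i=\{\|\mathbf s_i\|^2+m_i\le b\}$ satisfy $\mathrm E(\|\mathbf s_i\|^2;G_i^c)\le c_0/2$ for all $i$. On $G_i$, the square inside the expectation is $(\mathbf s_i^\top\boldsymbol\delta)^2/4+O(\|\boldsymbol\delta\|^3)$, uniformly. Thus
$$
n^{-1}\sum h_i^2\ge c_0\|\boldsymbol\delta\|^2/8-C\|\boldsymbol\delta\|^3.
$$
Using this near $\boldsymbol\psi_0$ and identifiability elsewhere, we obtain $c>0$ such that $n^{-1}\sum h_i^2\ge4c\|\boldsymbol\delta\|^2$ on $K$. By independence,
$$
\mathrm E\,e^{w(\mathbf t)/2}=\prod_i(1-h_i^2/2)\le e^{-2c\|\mathbf t\|^2},\qquad\mathbf t\in K_n. \tag{S.3}
$$

*Deduction of (B) from (S.2) and (S.3).* Taylor's theorem gives $|w(\mathbf t)|\le N(1+\|\mathbf t\|^2)$, which is the lower bound. For the upper bound, put
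$$
F(\mathbf t)=w(\mathbf t)/2+c\|\mathbf t\|^2,\qquad Q=\int_{K_n}e^{F(\mathbf x)}\,d\mathbf x .
$$
By (S.3), $\mathrm E(Q)\le(\pi/c)^{k/2}$.

Take $n$ so large that $K_n$ contains the unit ball. Fix $\mathbf t\in K_n$, and set $\tau=1+\|\mathbf t\|$ and $\varepsilon=1/(N\tau^2)$. By convexity, $K_n$ contains the ball of radius $\varepsilon$ about $(1-\varepsilon)\mathbf t$. Each point of this ball is within $\varepsilon\tau$ of $\mathbf t$, and $\|F'\|\le(N/2+2c)\tau$ on the segment joining it to $\mathbf t$. Hence $F\ge F(\mathbf t)-\frac12-2c$ on the ball, and integration gives
$$
e^{F(\mathbf t)}\le CQ\,(N\tau^2)^k .
$$
Taking logarithms and using $4k\log\tau\le C+c\|\mathbf t\|^2$, we get
$$
w(\mathbf t)\le C+2\log^+Q+2k\log N-c\|\mathbf t\|^2 .
$$
Since $(\log^+x)^2\le x$, both logarithms have bounded second moments. Therefore (B) holds with $M=N+C+2\log^+Q+2k\log N$. ∎

### S3. Proof of Proposition 2

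Let $\tilde{\boldsymbol\psi}$ maximize $\ell_*$ over $K$, and put $\tilde{\mathbf t}=\sqrt n(\tilde{\boldsymbol\psi}-\boldsymbol\psi_0)$. By (B), $c\|\tilde{\mathbf t}\|^2\le M$, so $\tilde{\boldsymbol\psi}$ is consistent.

(i) We have $\eta\le r(\hat{\boldsymbol\psi})-r(\tilde{\boldsymbol\psi})\le C\|\hat{\boldsymbol\psi}-\tilde{\boldsymbol\psi}\|$. In particular $\eta$ is bounded. The first inequality in (S.1) uses only (B) and the definition of $\eta$, so $\mathrm E\|\hat{\mathbf t}\|^2=O(1)$. Thus $\mathrm E(\eta)\le Cn^{-1/2}\,\mathrm E\|\hat{\mathbf t}-\tilde{\mathbf t}\|\to0$.

For (ii) and (iii), it suffices to prove $\eta=o_p(1)$. We can then replace $\hat{\boldsymbol\psi}$ by $\tilde{\boldsymbol\psi}$ whenever $\hat{\boldsymbol\psi}\notin K$ or $\eta>1$, and bounded convergence gives (3.3). In both parts, (R4) and (R6) give $\mathbf J\ge c_0\mathbf I$.

(ii) By (A) and Taylor's theorem, with probability tending to one,
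$$
\eta\le\|w'(\hat{\mathbf t})\|\,\|\tilde{\mathbf t}-\hat{\mathbf t}\|-c_0\|\tilde{\mathbf t}-\hat{\mathbf t}\|^2/4\le\|w'(\hat{\mathbf t})\|^2/c_0=o_p(1).
$$

(iii) We use Laplace's method. Let $\boldsymbol\alpha_n$ be either $\hat{\boldsymbol\alpha}$ or $\tilde{\boldsymbol\alpha}$. Consistency and (S.2) give $\partial_{\mathbf v}\ell_c(\boldsymbol\alpha_n,\mathbf v_0)=o_p(n)$. Consider a sphere about $\mathbf v_0$ whose radius tends to zero slowly enough. By (A), with probability tending to one, $\ell_c(\boldsymbol\alpha_n,\cdot)$ is smaller on this sphere than at its center. Concavity then gives a global maximizer $\mathbf v_n=\mathbf v_0+o_p(1)$.

Let $\mathbf J_{vv}$ be the block of $\mathbf J$ for $\mathbf v$. By (A), uniformly for bounded $\mathbf b$,
$$
g(\mathbf b):=\ell_c(\boldsymbol\alpha_n,\mathbf v_n+\mathbf b/\sqrt n)-\ell_c(\boldsymbol\alpha_n,\mathbf v_n)=-\mathbf b^\top\mathbf J_{vv}\mathbf b/2+o_p(1).
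$$
By concavity, $g(\mathbf b)\le-c_0\|\mathbf b\|/4$ for all $\|\mathbf b\|\ge1$, with probability tending to one. This controls the tails of $\int e^{g(\mathbf b)}f(\mathbf v_n+\mathbf b/\sqrt n\,|\hat{\boldsymbol\lambda})\,d\mathbf b$. The assumptions on $f$ therefore yield
$$
L_m(\boldsymbol\alpha_n,\hat{\boldsymbol\lambda})=|n\mathbf J_{vv}/(2\pi)|^{-1/2}f(\mathbf v_0|\hat{\boldsymbol\lambda})\,\max_{\mathbf v}L_c(\boldsymbol\alpha_n,\mathbf v)\,\{1+o_p(1)\}.
$$
Since $L_m(\hat{\boldsymbol\alpha},\hat{\boldsymbol\lambda})\ge L_m(\tilde{\boldsymbol\alpha},\hat{\boldsymbol\lambda})$, it follows that $\max_{\mathbf v}\ell_c(\hat{\boldsymbol\alpha},\mathbf v)\ge\ell_c(\tilde{\boldsymbol\psi})-o_p(1)$.

Finally, take $\boldsymbol\alpha_n=\hat{\boldsymbol\alpha}$. The definition of $\hat{\mathbf v}$ gives
$$
\max_{\mathbf v}\ell_c(\hat{\boldsymbol\alpha},\mathbf v)-\ell_c(\hat{\boldsymbol\psi})\le\log\{f(\hat{\mathbf v}|\hat{\boldsymbol\lambda})/f(\mathbf v_n|\hat{\boldsymbol\lambda})\}=o_p(1),
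$$
because $\hat{\mathbf v}$ and $\mathbf v_n$ are both consistent. Hence $\eta=o_p(1)$. ∎

### S4. Proof of Proposition 3

(i) Let $\mathbf A$ have $n-p$ orthonormal columns, all orthogonal to those of $\mathbf X$. Put $\mathbf z=\mathbf A^\top\mathbf y$ and $\mathbf V=\mathbf A^\top\boldsymbol\Sigma\mathbf A$. Up to a constant, $\ell_R$ is the $N(0,\mathbf V)$ log-density of $\mathbf z$ (Harville, 1974).

Each partial derivative of $\ell_R$ of order one, two or three has the form $a+\mathbf z^\top\mathbf B\mathbf z$, with $a$ and $\mathbf B$ nonrandom, $|a|\le Cn$ and $\|\mathbf B\|\le C$ on $K$. It is therefore bounded by $C(n+\|\mathbf z\|^2)$ and has variance $O(n)$. The score has mean zero at $\boldsymbol\psi_0$, and $\|\mathbf z\|^2/n$ has bounded second moment. These facts give (A) and (S.2).

Let the subscript 0 denote evaluation at $\boldsymbol\psi_0$. The eigenvalues $\mu_j$ of $\mathbf V_0^{-1}\mathbf V$ lie in a fixed compact subset of $(0,\infty)$. Hence, for some $c_2,c_3>0$,
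$$
\mathrm E\,e^{w(\mathbf t)/2}=\prod_j\Big(\frac{2\sqrt{\mu_j}}{1+\mu_j}\Big)^{1/2}\le e^{-c_2\sum(\mu_j-1)^2}\le e^{-c_3\|\mathbf V-\mathbf V_0\|_F^2}.
$$
In a suitable orthonormal basis, $\mathbf V-\mathbf V_0$ is $\boldsymbol\Sigma-\boldsymbol\Sigma_0$ with $p$ rows and columns deleted. Thus
$$
\|\mathbf V-\mathbf V_0\|_F^2\ge\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|_F^2-2p\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|^2\ge(c_1-C/n)\|\mathbf t\|^2 .
$$
This gives the bound in (S.3), and (B) follows from the last step of Section S2.

(ii) Let $w(\mathbf t,\mathbf x)$ be the local log-likelihood ratio of $\ell$, and put $G(\mathbf t)=\log\int_{K_n'}e^{w(\mathbf t,\mathbf x)}d\mathbf x$. Integrate the lower bound in (B) over the unit ball, and the upper bound over the whole space. This gives
$$
-M(2+\|\mathbf t\|^2)-C\le G(\mathbf t)\le M+C-c\|\mathbf t\|^2 .
$$
Thus $G(\mathbf t)-G(\mathbf 0)$ satisfies (B) with $3M+2C$ in place of $M$. ∎

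### S5. Proof of Proposition 4

For $0<y<1$, let $x(y)=e^{-1/y}$ and
$$
f(y|s)=e^{-sx(y)}/m(s),\qquad m(s)=\int_0^1e^{-sx(y)}dy,\qquad s\in\mathbb R .
$$
Parametrize this exponential family by its mean $\psi(s)=\mathrm E_s\,x(y)$, which is a decreasing diffeomorphism of $\mathbb R$ onto $(0,1/e)$. Let the true value be $\psi_0=\psi(0)$, so that the data are uniform. Since $x$ is bounded and nonconstant, identifiability and (R1)–(R6) hold.

The unique maximum likelihood estimator is $\hat\psi=n^{-1}\sum x(y_i)\in(0,1/e)$; write $\hat\psi=\psi(\hat s)$. The information is $1/\mathrm{var}\{x(y)\}$, so $\mathrm{df}=1$. The log-likelihood vanishes at $\psi_0$, so $\mathrm{GAIC}\le2$.

On the other hand, $\mathrm{GAI}=2n\,\mathrm E\,D(\hat s)$, where $D(s)=s\psi_0+\log m(s)\ge0$ by Jensen's inequality. For $s\ge0$, restricting the integral $m(s)$ to $\{x\le\psi_0/2\}$ gives $D(s)\ge s\psi_0/2-C$.

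Under the true model, $x(y)$ has distribution function $1/\log(1/x)$ and density $1/(x\log^2x)\ge1$ on $(0,1/e)$. For $s\ge3$ we have $m(s)\le1$, and therefore
$$
\psi(s)\ge\int_0^{1/s}xe^{-sx}dx\ge\frac1{2es^2}.
$$
Let $0<\varepsilon<\psi(3)$. With probability $\{\log(1/\varepsilon)\}^{-n}$, all $x(y_i)$ are at most $\varepsilon$. On this event $\hat s>3$, and hence $\hat s\ge(2e\varepsilon)^{-1/2}$. Consequently,
$$
\mathrm{GAI}\ge2n\,\frac{(2e\varepsilon)^{-1/2}\psi_0/2-C}{\{\log(1/\varepsilon)\}^{n}} .
$$
The right side tends to infinity as $\varepsilon\to0$ with $n$ fixed. ∎
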